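# Fisher Information of the Purifying System and the Finite-Size Coherence Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under time-translationally invariant operations, $n$ copies of a finite-dimensional periodic system can be prepared from $Rn+o(n)$ pure clocks of the same period, where $R$ is the ratio of their quantum Fisher informations. In the purification that attains the Fisher information, the purifying system can carry Fisher information of its own, although it is eventually discarded. We show that this information controls the $o(n)$ term at high accuracy. If it is nonzero, as for every coherent state of full rank, then $Rn+m$ clocks give error at most $Ce^{-cm}$ for $0\le m\le n^{1/3}$, with constants independent of $n$. Unless a fourth energy cumulant matches that of the clocks, the cost is then $Rn+\Theta(\log(1/\epsilon))$ for errors $e^{-cn^{1/3}}\le\epsilon\le n^{-5}$. If it is zero, as for every pure state, and the third cumulants do not match, then error $n^{-k}$ costs $Rn+\Theta(n^{2/3})$ clocks for every fixed $k>4/3$.

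---

When work is freely available, the resource consumed in preparing a quantum state is energetic coherence. The free operations are then the time-Translationally Invariant (TI) operations, i.e., the channels that commute with time evolution. Coherence is supplied by quantum clocks. For independent and identically distributed (iid) pure states, conversion rates are ratios of energy variances [1–3]. Marvian showed that the cost of a mixed state is its Quantum Fisher Information (QFI) [3]. Recently, Yamaguchi and Tajima determined the rates between arbitrary states for all compact Lie groups [4].

Ref. [3] also constructs a purification that has exactly the QFI of the mixed state. It points out that the purifying system usually has nonzero QFI itself, even though discarding it loses none. This leftover QFI does not appear in the cost. The preparation protocol of [3] does not use the purification directly either, because its dynamics is generally not periodic. Is the QFI of the discarded system good for anything?

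In this Letter we show that it determines how many clocks are needed beyond the asymptotic rate, at high accuracy and barring coincidences of cumulants. A purifying system that carries QFI can be used to reshape the energy distribution of the purification almost for free. The overhead is then logarithmic in the error, down to errors $e^{-cn^{1/3}}$. Without this QFI, a mismatch in the skewness of the energy distributions forces an overhead of order $n^{2/3}$, already at error $n^{-2}$.

The strongest earlier error bound that we know for this task follows from the much more general theorem of [4]. It is $O(n^{-1/2+\kappa})$, for any $\kappa>0$, with a linear number of spare clocks. Other related works treat pure states beyond the iid regime [5], higher-order corrections in the distillation of a single qubit clock [6], and finite-size corrections for incoherent states under thermal operations [7].

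*Coherence cost at finite $n$*—All systems under consideration are finite-dimensional. The desired system has state $\rho$ and Hamiltonian $H$. Each clock has pure state $\psi$ and Hamiltonian $H_0$. Throughout, both states are nonstationary and have the same period. We choose units in which this period is $2\pi$ and take both Hamiltonians to have integer spectra. Copies do not interact. The optimal error is

$$
\epsilon(n,N)=\min_{\mathcal E\ \mathrm{TI}}\ \tfrac12\big\|\mathcal E(\psi^{\otimes N})-\rho^{\otimes n}\big\|_1 ,
$$

which is nonincreasing in $N$. Let $N(n,\epsilon)$ be the least $N$ with $\epsilon(n,N)\le\epsilon$. According to [3], the asymptotic cost per copy is $R=F_H(\rho)/F_{H_0}(\psi)$, where $F$ denotes QFI. We write

$$
N=Rn+m
$$

and call $m$ the number of *spare clocks*. It need not be an integer. The letters $c,C$ denote positive constants that depend only on $\rho,H,\psi,H_0$ and may change from line to line.

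*QFI of the purifying system*—Let $\rho=\sum_jp_j|\phi_j\rangle\langle\phi_j|$ be the spectral decomposition, with all $p_j>0$. The optimal purification of [3], which is closely related to [8, 9], is

$$
|\Phi\rangle=\sum_j\sqrt{p_j}\,|\phi_j\rangle_S|j\rangle_A,\qquad
H_A=-2\sum_{j,k}\frac{\sqrt{p_jp_k}}{p_j+p_k}\langle\phi_k|H|\phi_j\rangle\,|j\rangle\langle k| .
$$

Its total Hamiltonian $K=H+H_A$ has variance $F_H(\rho)/4$. The QFI of system $A$ alone is [3]

$$
F_A=\sum_{j,k}\frac{8p_jp_k(p_j-p_k)^2}{(p_j+p_k)^3}\,|\langle\phi_j|H|\phi_k\rangle|^2 . \tag{1}
$$

It vanishes when $\rho$ is pure and is positive when $\rho$ has full rank.

Let $\kappa_j$ be the $j$th cumulant of $K$ in $\Phi$, and $\kappa_j^0$ that of $H_0$ in $\psi$. The mismatch per copy is

$$
\Delta_j=\kappa_j-R\,\kappa_j^0 .
$$

By the definition of $R$ we have $\Delta_2=0$. In general the higher cumulants do not match.

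*Logarithmic overhead*—Our main result is that, when $F_A>0$, a few spare clocks absorb all these mismatches.

**Theorem 1.** *Suppose $F_A>0$. Then, for all $n$ and all integers $N=Rn+m$ with $0\le m\le n^{1/3}$,*

$$
\epsilon(n,N)\le Ce^{-cm}.
$$

*In particular, $N(n,\epsilon)\le Rn+C\log(1/\epsilon)$ for $e^{-cn^{1/3}}\le\epsilon\le1/2$.*

Note that the third cumulants of $\psi^{\otimes N}$ and $\Phi^{\otimes n}$ can differ by an amount of order $n$, whereas the bound does not depend on $n$. The next theorem shows that the exponential decay cannot generally be improved.

**Theorem 2.** *Suppose $\Delta_4\ne0$. Then, for sufficiently large $n$ and $0\le m\le n^{1/3}$,*

$$
\epsilon(n,N)\ge c\,n^{-4}e^{-Cm}.
$$

Hence, if $F_A>0$ and $\Delta_4\neq0$, then for large $n$

$$
N(n,\epsilon)=Rn+\Theta\big(\log(1/\epsilon)\big),\qquad e^{-cn^{1/3}}\le\epsilon\le n^{-5}. \tag{2}
$$

*Purifying systems without QFI*—Is the assumption $F_A>0$ only a feature of our protocol? The following theorem shows that it is not.

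**Theorem 3.** *(i) For every $\rho$ and every $k>0$ there is a constant $C_k$ such that $N(n,n^{-k})\le Rn+C_kn^{2/3}$ for large $n$.*

*(ii) Suppose $F_A=0$ and $\Delta_3\neq0$. Then $\epsilon(n,N)\ge c\,n^{-4/3}$ for large $n$ and all $m\le c\,n^{2/3}$. Consequently, for every fixed $k>4/3$,*

$$
N(n,n^{-k})=Rn+\Theta(n^{2/3}).
$$

For any $\rho$ there is a clock with $\Delta_3\ne0$, because the state $\sqrt{1-p}\,|0\rangle+\sqrt p\,|1\rangle$ with $H_0=|1\rangle\langle1|$ has $\kappa_3^0/\kappa_2^0=1-2p$. Therefore $F_A>0$ *if and only if* error $n^{-2}$ can be reached with $O(\log n)$ spare clocks for every choice of the pure clock.

This condition also has a thermodynamic meaning. By Eq. (28) of [4], the coherence cost exceeds the distillable coherence exactly when $(p_j-p_k)\langle\phi_j|H|\phi_k\rangle\neq0$ for some $j,k$. By Eq. (1), this is the condition $F_A>0$. So the states with logarithmic overhead for every clock are precisely those whose preparation is irreversible.

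*Qubits*—Take $H=H_0=|1\rangle\langle1|$, and let $\psi$ be the c-bit $(|0\rangle+|1\rangle)/\sqrt2$. A qubit with Bloch vector $(x,y,z)$ has cost $R=x^2+y^2$. Its squared fidelity with its time translate is $1-R\sin^2(t/2)$, so Eq. (C1) of the Supplementary Material (SM) gives $\Delta_4=3R(1-R)/8$. A pure qubit with $0<R<1$ also has $\Delta_3\ne0$. Thus, for every $0<R<1$ and fixed $k\ge5$,

$$
N(n,n^{-k})-Rn=\begin{cases}\Theta(n^{2/3})&\text{if }\rho\text{ is pure},\\ \Theta(\log n)&\text{if }\rho\text{ is mixed}.\end{cases}
$$

At a given $R$, these states have the same QFI and even the same fidelity decay at all times.

*Sketch of Proof of Theorem 1*—It suffices to find a purification of $\rho^{\otimes n}$ whose energy distribution is close to that of $\psi^{\otimes N}$. We start from $\Phi^{\otimes n}$ and apply an isometry to the purifying systems. Periodicity is restored at the end by randomly rounding their energy, which uses half of the spare variance.

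If $F_A>0$, there is a centered observable $Y$ on $A$ with $\langle\Phi|KY|\Phi\rangle=i\gamma\neq0$. Insert the collective observable $\sum_aY_a/\sqrt n$ in the overlap of $\Phi^{\otimes n}$ with its time translate. Its weak value [10] is approximately $u=\gamma\sqrt n\,t$ on one side of the evolution operator and $-u$ on the other. Therefore, an isometry whose two components are functions $g$ and $h$ of this observable, with $h$ real, multiplies the characteristic function of the energy by approximately

$$
g^*(-u)g(u)+h(-u)h(u).
$$

For $g=e^{i\varphi}\cos\vartheta$ and $h=\sin\vartheta$, with $\varphi,\vartheta$ small and odd, the phase changes by about $2\varphi$ and the modulus decreases by about $2\vartheta^2$.

The phase takes care of the odd cumulants. The required decrease of the modulus is proportional to $mt^2+O(nt^4)$, which has an analytic square root for $|u|^2\lesssim m$. This allows us to match a number of Taylor coefficients proportional to $m$. In the SM we do this exactly, including the fluctuations neglected here, by solving a finite system of quadratic equations.

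*Conclusion*—The QFI of a system gives the leading term of its coherence cost. We have shown that, at high accuracy and under the stated conditions on cumulants, the QFI of its optimal purifying system decides the order of the next term. Several questions remain open. We have not determined the coefficient of the logarithm in Eq. (2), or the exact order of the overhead when the relevant cumulants match. We also do not know whether Theorem 1 extends to $m$ proportional to $n$.

---

# Supplementary Material

**Contents**

- **Section A** reduces state preparation to matching characteristic functions near $t=0$.
- **Section B** constructs the required purification and proves Theorem 1.
- **Section C** proves Theorem 2 using the fidelity at real and imaginary times.
- **Section D** proves Theorem 3.

## A. Characteristic functions and TI operations: Preliminaries

Let $\chi(t)=\langle\Phi|e^{-itK}|\Phi\rangle$ and $\chi_0(t)=\langle\psi|e^{-itH_0}|\psi\rangle$. The root fidelity of $\rho$ and its time translate is

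$$
f(t)=\|\sqrt\rho\,e^{-itH}\sqrt\rho\|_1 .
$$

This function has period $2\pi$, is less than one for $0<|t|\le\pi$, and equals $1-F_H(\rho)t^2/8+o(t^2)$ near zero. Hence $f(t)\le e^{-ct^2}$ for $|t|\le\pi$. The same holds for $f_0=|\chi_0|$.

Let $\Psi$ be any purification of $\rho^{\otimes n}$, with an arbitrary Hamiltonian on the purifying system. Let $\chi_\Psi$ be the characteristic function of its total energy. By Uhlmann's theorem [8],

$$
|\chi_\Psi(t)|\le f(t)^n\qquad(t\in\mathbb R). \tag{A1}
$$

For $0\le m\le n$ define

$$
G(t)=e^{-itN\kappa_1^0-m\kappa_2^0t^2/4}\ \frac{\sin(t/2)}{t/2},\qquad r(t)=\frac{\chi_0(t)^N}{G(t)\,\chi(t)^n}.
$$

Fix $0<t_0\le1$ such that $\chi$ and $\chi_0$ have no zeros in the complex disc $|t|\le t_0$. On this disc the cumulant expansion gives

$$
\log r(t)=-\mu t^2+i\nu t^3+O(n|t|^4),\qquad
\mu=\frac{m\kappa_2^0}{4}-\frac1{24},\qquad \nu=\frac{m\kappa_3^0-n\Delta_3}{6}. \tag{A2}
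$$

For real $t$ we have $r(-t)=\overline{r(t)}$. The following lemma does not require the purification to be periodic.

**Lemma 4.** *Let $1\le\ell\le m\le n$ and $\ell\le t_0^2n$. Suppose a finite-dimensional purification $\Psi$ of $\rho^{\otimes n}$ satisfies*

$$
|\chi_\Psi(t)-\chi(t)^nr(t)|\le e^{-\ell}\qquad\text{for real } |t|\le\sqrt{\ell/n}.
$$

*Then $\epsilon(n,N)\le Ce^{-c\ell}$.*

*Proof.* Let $Z$ be Gaussian with mean $N\kappa_1^0$ and variance $m\kappa_2^0/2$. Let $P(j|E)$ be the probability that $j$ is the nearest integer to $E+Z$. Controlled on the energy $E$ of the purifying system, prepare a new register in the state $\sum_j\sqrt{P(j|E)}\,|j\rangle$. Assign energy $j$ to $|j\rangle$ and zero energy to the old purifying system. This defines a purification $\Psi'$ of $\rho^{\otimes n}$ with integer energies.

Because $H$ has integer spectrum, the total energy of $\Psi'$ is distributed as the nearest integer to $X+Z$, where $X$ is the total energy of $\Psi$. Its distribution $q(j)$ is the density at $j$ of $X+Z$ plus an independent uniform variable on $[-\frac12,\frac12]$. Poisson summation gives

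$$
\hat q(t):=\sum_jq(j)e^{-itj}=\sum_{k\in\mathbb Z}\chi_\Psi(t+2\pi k)\,G(t+2\pi k).
$$

Let $|t|\le\pi$. By Eq. (A1), the terms with $k\neq0$ sum to at most $Ce^{-cm-cnt^2}$ in modulus. The term $k=0$ and $\chi_0(t)^N$ are each bounded by $e^{-cnt^2}$, and they differ by at most $e^{-\ell}$ when $nt^2\le\ell$. Therefore

$$
|\hat q(t)-\chi_0(t)^N|\le Ce^{-c\ell-cnt^2}.
$$

Let $p$ be the energy distribution of $\psi^{\otimes N}$. Parseval's identity gives $\sum_j(p(j)-q(j))^2\le Cn^{-1/2}e^{-c\ell}$. By Hoeffding's inequality, $p$ has mass at most $2e^{-c\ell}$ at distance more than $\sqrt{n\ell}$ from its mean. Applying the Cauchy–Schwarz inequality within this distance, we find

$$
d_{\rm TV}(p,q)=\sum_j\big(p(j)-q(j)\big)_+\le2e^{-c\ell}+C\ell^{1/4}e^{-c\ell}\le Ce^{-c\ell}.
$$

The last step is the standard pure-state conversion [2, 3]. Map each normalized energy component of $\psi^{\otimes N}$ to that of $\Psi'$ with the same energy, and discard the purifying systems. On the orthogonal complement of these components, output the maximally mixed state. This operation is TI. Before discarding, the overlap with $\Psi'$ is $\sum_j\sqrt{p(j)q(j)}\ge1-d_{\rm TV}(p,q)$. Hence the error is at most $\sqrt{2d_{\rm TV}(p,q)}$. ∎

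## B. Reshaping the energy distribution of the purification (Proof of Theorem 1)

The construction borrows three classical ideas. The operators $W_k$ below are degenerate U-statistics [11]. Truncating at a degree proportional to a large parameter, in a weighted norm, is in the spirit of analytic symbol calculus [12]. Expanding around a point where a quadratic map has a surjective derivative is familiar from isometric embeddings [13].

### 1. Collective observables on the purifying systems

Write $\langle\cdot\rangle$ for the expectation in $\Phi$ or $\Phi^{\otimes n}$. For any operator $Y$ on $A$, direct substitution gives

$$
\langle KY\rangle=\sum_{j,k}\sqrt{p_jp_k}\ \frac{p_j-p_k}{p_j+p_k}\,\langle\phi_j|H|\phi_k\rangle\langle j|Y|k\rangle . \tag{B1}
$$

This is zero for $Y=I$ and purely imaginary for Hermitian $Y$. By Eq. (1), it vanishes for all $Y$ if and only if $F_A=0$.

Since $F_A>0$, there is a projector $\Pi$ on $A$ with $\langle K\Pi\rangle\neq0$. Let $Y$ be $\Pi$ shifted and rescaled to have mean zero and variance one. Then, for some real $b$ and real $\gamma\ne0$,

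$$
Y^2=I+bY,\qquad\langle Y\rangle=0,\qquad\langle KY\rangle=i\gamma .
$$

On $A^{\otimes n}$ define the commuting Hermitian operators

$$
W_0=I,\qquad W_k=n^{-k/2}\sum_{a_1,\dots,a_k\ \rm distinct}Y_{a_1}\cdots Y_{a_k}.
$$

For $k\ge1$ they satisfy $\langle W_k\rangle=0$ and $\langle W_k^2\rangle\le k!$. To a polynomial $g=\sum_kg_ku^k$ we associate the operator $\hat g=\sum_kg_kW_k$. Its adjoint corresponds to the polynomial $g^*$ with conjugated coefficients. We write $(n)_k=n(n-1)\cdots(n-k+1)$.

We need two bilinear operations on polynomials. The first satisfies $\widehat{g\circ h}=\hat g\hat h$. For $i+j\le n$ it is given by

$$
u^i\circ u^j=\sum_{s}\binom is\binom js s!\sum_{l=0}^s\binom sl\Big(\frac b{\sqrt n}\Big)^{s-l}\frac{(n-k)_l}{n^l}\,u^{k},\qquad k=i+j-s-l. \tag{B2}
$$

Here $s$ counts the sites shared by a term of $W_i$ and a term of $W_j$. On these sites we use $Y^2=I+bY$, and $l$ counts the sites where $I$ is chosen.

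The second is

$$
B(g,h)=\frac{\langle\hat g\,e^{-itK_n}\,\hat h\rangle}{\chi(t)^n},\qquad K_n=\sum_{a=1}^nK_a .
$$

From now on we regard $B(g,h)$ and $r$ as power series in $u=\gamma\sqrt n\,t$. Define single-copy functions $\alpha,\beta,\sigma$ by

$$
\frac{\langle Ye^{-itK}\rangle}{\chi(t)}=-\gamma t\,\alpha(t),\qquad
\frac{\langle e^{-itK}Y\rangle}{\chi(t)}=\gamma t\,\beta(t),\qquad
\frac{\langle Ye^{-itK}Y\rangle}{\chi(t)}=\sigma(t).
$$

They are analytic for $|t|\le t_0$, do not depend on $n$, and equal one at $t=0$. Counting shared sites again gives

$$
B(u^i,u^j)=\sum_s\binom is\binom js s!\ \frac{(n)_{i+j-s}}{n^{i+j-s}}\,(-u\alpha)^{i-s}(u\beta)^{j-s}\sigma^s . \tag{B3}
$$

### 2. A weighted norm

Let $\delta>0$ be a small constant, to be fixed at the end of step 3. Until then, constants do not depend on $\delta$. Set

$$
L=\sqrt{\delta m},\qquad d=2\lfloor\delta L^2/2\rfloor .
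$$

We may assume $m\ge m_0(\delta)$, since smaller $m$ are covered by increasing the constant $C$ in the theorem. Together with $m\le n^{1/3}$, this gives

$$
4\le d,\qquad \tfrac12\delta L^2\le d\le\delta L^2,\qquad L^{-2}\le\delta,\qquad L^3/\sqrt n\le\delta . \tag{B4}
$$

In particular, $L/\sqrt n\le\delta^2$ and $dL/\sqrt n\le\delta^2$. For a power series $g=\sum_kg_ku^k$ define

$$
\|g\|=\sum_k|g_k|w_k,\qquad\|g\|'=\sum_kk|g_k|w_k,\qquad w_k=L^k\exp\!\Big[-\frac{k\min(k,2d)}{L^2}\Big].
$$

The weights satisfy $w_{i+j}\le w_iw_j$, so $\|gh\|\le\|g\|\|h\|$. Furthermore,

$$
e^{-4\delta}L\le\frac{w_{k+1}}{w_k}\le L,\qquad\text{and}\qquad w_{i+j}=w_iw_j\,e^{-2ij/L^2}\quad\text{for } i,j\le d. \tag{B5}
$$

The last exponential factor will compensate for the number of ways in which sites can be shared.

**Lemma 5.** *Let $E(g,h)$ denote either $g\circ h-gh$ or $B(g,h)-g(-u)h(u)$. For sufficiently small $\delta$ and polynomials $g,h$ of degree at most $d$,*

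$$
\|E(g,h)\|\le C\|g\|\|h\|, \tag{B6}
$$

$$
\|E(g,h)\|\le\frac{C}{L^2}\|g\|'\|h\|'+\frac{CL}{\sqrt n}\big(\|g\|'\|h\|+\|g\|\|h\|'\big). \tag{B7}
$$

*Proof.* We use $\binom is\binom js s!\le(ij)^s/s!$. In Eq. (B2) the term $s=0$ is $u^{i+j}$. By Eq. (B5), the term with a given $s\ge1$ has norm at most

$$
\frac{(ij)^s}{s!}\Big[\frac{e^{4\delta}}L\Big(\frac{e^{4\delta}}L+\frac{|b|}{\sqrt n}\Big)\Big]^sw_{i+j}\le\frac{(2ij/L^2)^s}{s!}\,w_{i+j}. \tag{B8}
$$

The sum of these bounds over $s\ge1$ is $(1-e^{-2ij/L^2})w_iw_j$.

Next consider Eq. (B3). By Cauchy's estimates, $\alpha-1$, $\beta-1$ and $\sigma-1$ have norm at most $CL/\sqrt n$. Thus a product of $k\le2d$ factors $\alpha,\beta,\sigma$ has norm at most two and differs from one by at most $CkL/\sqrt n$. Also, $0\le1-(n)_k/n^k\le k^2/n\le kL/\sqrt n$.

It follows that each term with $s\ge1$ is bounded by twice the right-hand side of Eq. (B8). The term $s=0$ differs from $(-u)^iu^j$ by at most $C(i+j)(L/\sqrt n)w_{i+j}$. In both cases, therefore,

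$$
\|E(u^i,u^j)\|\le C\Big[\min\Big(1,\frac{ij}{L^2}\Big)+\frac{(i+j)L}{\sqrt n}\Big]w_iw_j .
$$

Both claims follow by bilinearity and Eq. (B4). ∎

### 3. Solving the quadratic equations

For a complex polynomial $g$ and a real polynomial $h$, both of degree at most $d$, let

$$
V=\hat g\otimes|0\rangle+\hat h\otimes|1\rangle:\ A^{\otimes n}\to A^{\otimes n}\otimes\mathbb C^2 .
$$

The additional qubit has zero Hamiltonian. The two components of

$$
\mathcal Q(g,h)=\big(g^*\circ g+h\circ h,\ \ B(g^*,g)+B(h,h)\big)
$$

represent $V^\dagger V$ and $\langle V^\dagger e^{-itK_n}V\rangle/\chi(t)^n$, respectively. Let $[\cdot]_d$ denote truncation at degree $d$, which does not increase the norm. We will solve

$$
[\mathcal Q(g,h)]_d=\big(1,[r]_d\big). \tag{B9}
$$

Both sides belong to the real vector space $\mathcal X$ of pairs $(e_1,e_2)$ of polynomials of degree at most $d$ such that:

- $e_1$ is real;
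- $e_2$ has real even coefficients and imaginary odd coefficients;
- $e_1(0)=e_2(0)$.

For $\mathcal Q$, the second property holds because replacing $t$ by $-t$ conjugates the second component. The third holds because both constant terms equal $\langle V^\dagger V\rangle$. The norm of a tuple will mean the sum of the norms of its entries.

**The target.** By Eq. (A2) and Cauchy's estimates,

$$
\log r=-2\lambda^2u^2+2i\xi u^3+\text{a series of norm at most }CL^4/n ,
$$

where $\lambda>0$, $cm/n\le\lambda^2\le Cm/n$, and $\xi$ is real with $|\xi|\le C/\sqrt n$. Put $\zeta=\lambda^2L^2$, which is of order $L^4/(\delta n)$. Eq. (B4) gives

$$
L^4/n\le C\delta\zeta,\qquad \zeta+\|\xi u^3\|\le CL^3/\sqrt n\le C\delta .
$$

Exponentiating, we obtain

$$
\big\|r-e^{2i\xi u^3}+2\lambda^2u^2\big\|\le C\delta\zeta . \tag{B10}
$$

**An approximate solution.** Take

$$
g_\circ=[e^{i\xi u^3}]_d-\tfrac12\lambda^2u^2,\qquad h_\circ=\lambda u .
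$$

These satisfy

$$
\|g_\circ-1\|+\|g_\circ\|'\le CL^3/\sqrt n,\qquad\|h_\circ\|=\|h_\circ\|'\le\sqrt\zeta . \tag{B11}
$$

Let $\mathcal Q_0$ be $\mathcal Q$ with the two bilinear operations replaced by ordinary products:

$$
\mathcal Q_0(g,h)=\big(g^*g+h^2,\ \ g^*(-u)g(u)+h(-u)h(u)\big).
$$

In computing $[\mathcal Q_0(g_\circ,h_\circ)]_d$ we may omit the truncation in $g_\circ$. Multiplying out shows that it differs from $(1,[e^{2i\xi u^3}-2\lambda^2u^2]_d)$ by at most $C\delta\zeta$. Moreover, Eqs. (B7) and (B11) give

$$
\|(\mathcal Q-\mathcal Q_0)(g_\circ,h_\circ)\|\le C\Big(\frac{L^4}n+\frac\zeta{L^2}+\frac{\zeta L}{\sqrt n}\Big)\le C\delta\zeta .
$$

By Eq. (B10), the pair $(g_\circ,h_\circ)$ therefore solves Eq. (B9) up to an error $C\delta\zeta$.

**The correction.** Let $x=(a,\theta,z)$ be a triple of real polynomials of degree at most $d$, with $\theta$ odd, $z$ even and $z(0)=0$. Set

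$$
g=g_\circ+a+i\theta,\qquad h=h_\circ+\frac{z}{\lambda u},\qquad\mathcal P(x)=[\mathcal Q(g,h)]_d-(1,[r]_d).
$$

We have just shown that $\|\mathcal P(0)\|\le C\delta\zeta$. On the ball $\|x\|\le\sqrt\delta\,\zeta$, Eq. (B5) gives

$$
\|g-g_\circ\|\le\sqrt\delta\,\zeta,\qquad\|h-h_\circ\|\le2\sqrt{\delta\zeta}.
$$

A variation $\dot x$ changes $g$ and $h$ by $\dot g=\dot a+i\dot\theta$ and $\dot h=\dot z/(\lambda u)$. These obey $\|\dot g\|\le\|\dot x\|$ and $\|\dot h\|\le2\|\dot x\|/\sqrt\zeta$.

In the derivative of $[\mathcal Q_0]_d$, replace $g$ by $1$ and $h$ by $\lambda u$. This causes an error of at most $C\sqrt\delta\,\|\dot x\|$ and leaves $\mathcal L\dot x$, where

$$
\mathcal L(a,\theta,z)=\big(2a+2z,\ \ a(u)+a(-u)+2i\theta-2z\big).
$$

The derivative of $\mathcal Q-\mathcal Q_0$ consists of four types of terms, up to conjugation and the order of the arguments. We bound the first two with Eq. (B7), using $\|\cdot\|'\le d\|\cdot\|$ for $\dot g$ and $\dot h$. We bound the other two with Eq. (B6):

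$$
\begin{aligned}
\|E(g_\circ,\dot g)\|&\le C\big(d/L^2+dL/\sqrt n\big)\|\dot g\|\le C\delta\|\dot x\|,\\
\|E(h_\circ,\dot h)\|&\le C\sqrt\zeta\,\big(d/L^2+dL/\sqrt n\big)\|\dot h\|\le C\delta\|\dot x\|,\\
\|E(g-g_\circ,\dot g)\|&\le C\sqrt\delta\,\zeta\,\|\dot x\|,\\
\|E(h-h_\circ,\dot h)\|&\le C\sqrt\delta\,\|\dot x\| .
\end{aligned}
$$

Hence the derivative of $\mathcal P$ is within $C\sqrt\delta$ of $\mathcal L$ throughout the ball.

The map $\mathcal L$ is a bijection onto $\mathcal X$. Its inverse is

$$
z=\tfrac14\big(e_1^{\rm even}-e_2^{\rm even}\big),\qquad a=\tfrac12e_1-z,\qquad\theta=\tfrac1{2i}e_2^{\rm odd},
$$

which has norm at most one. Thus $x\mapsto x-\mathcal L^{-1}\mathcal P(x)$ has Lipschitz constant $C\sqrt\delta$ on the ball, and its values there have norm at most $C\delta\zeta$. We now fix $\delta\le1/32$ small enough that it is a contraction of the ball into itself. Its fixed point solves Eq. (B9). For this solution, Eq. (B6) gives $\|\mathcal Q(g,h)\|\le C$.

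### 4. The purification

By the first component of Eq. (B9),

$$
V^\dagger V-I=\sum_{d<k\le2d}c_kW_k,\qquad\sum_k|c_k|w_k\le C .
$$

For these $k$ we have $w_k\ge(L/2)^k$ and $\langle W_k^2\rangle\le(2d)^k$. Hence $\langle W_k^2\rangle^{1/2}/w_k\le(8\delta)^{k/2}\le2^{-d}$.

Write $V=U|V|$ with $U$ an isometry. Then $\Psi=U\Phi^{\otimes n}$ is an exact purification of $\rho^{\otimes n}$. Since $|1-v|\le|1-v^2|$ for $v\ge0$,

$$
\big\|\Psi-V\Phi^{\otimes n}\big\|\le\big\|(I-V^\dagger V)\Phi^{\otimes n}\big\|\le C\,2^{-d}.
$$

By the second component of Eq. (B9), the series $B(g^*,g)+B(h,h)-r$ has no terms of degree at most $d$. Its norm is at most $C$, so its modulus is at most $C2^{-d}$ for $|u|\le L/4$. Combining the two estimates,

$$
|\chi_\Psi(t)-\chi(t)^nr(t)|\le C\,2^{-d}\qquad\text{for real }|t|\le\frac{1}{4|\gamma|}\sqrt{\frac{\delta m}n}.
$$

Since $d\ge\delta^2m/2$, Lemma 4 applies with $\ell=cm$, for small enough $c$ and large enough $m_0$. This proves Theorem 1. ∎

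## C. Fidelity at real and imaginary times (Proof of Theorem 2)

**Lemma 6.** *The function $f$ extends to an even analytic function near zero. For small real $y$ it satisfies $f(iy)=\|e^{yH/2}\rho e^{-yH/2}\|_1$, and*

$$
\log f(t)=-\frac{\kappa_2}2t^2+\frac{\kappa_4}{24}t^4+O(t^6). \tag{C1}
$$

*Proof.* Let $M(t)=\sqrt\rho\,e^{-itH}\sqrt\rho$, restricted to the support of $\rho$. Then $f(t)=\mathrm{Tr}\sqrt{M(t)M(-t)}$ for real $t$. This expression is even, and it is analytic near zero because $M(0)^2>0$. At $t=iy$, the eigenvalues of $M(t)M(-t)$ are the squares of the nonzero singular values of $e^{yH/2}\rho e^{-yH/2}$. This gives the formula for $f(iy)$.

For real $t$ we have $f(t)^2\ge\chi(t)\chi(-t)$ by Eq. (A1). On the other hand,

$$
e^{yH/2}\rho e^{-yH/2}=\mathrm{Tr}_A\big(e^{yK/2}|\Phi\rangle\langle\Phi|e^{-yK/2}\big)
$$

implies $f(iy)^2\le\chi(iy)\chi(-iy)$. Thus the even function $\log f(t)-\frac12\log[\chi(t)\chi(-t)]$ is nonnegative on the real axis and nonpositive on the imaginary axis. Its quadratic term vanishes, because $\kappa_2=F_H(\rho)/4$. Its quartic term has the same sign on both axes, so it vanishes too. ∎

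The lemma also applies to $\psi$ and $f_0$. Therefore

$$
\log\frac{f(t)^n}{f_0(t)^N}=\frac{m\kappa_2^0}2t^2+\frac{n\Delta_4}{24}t^4+O\big(m|t|^4+n|t|^6\big). \tag{C2}
$$

Choose $y>0$ with

$$
y^2=\frac{24(\kappa_2^0+1)}{|\Delta_4|}\cdot\frac{m+1}n .
$$

For large $n$, at both $t=y$ and $t=iy$, Eq. (C2) has the sign of $\Delta_4$ and modulus at least $(m+1)y^2\ge c/n$. Let $\mathcal E$ be a TI operation with error $\epsilon$.

**The case $\Delta_4<0$.** The root fidelity of $\mathcal E(\psi^{\otimes N})$ with its translate by $y$ is at least $f_0(y)^N$, by covariance and monotonicity. We use the following continuity bound from the SM of [3]: if two states have trace distance $\epsilon$, their root fidelities with their images under a given unitary differ by at most $4\sqrt\epsilon$. It gives

$$
4\sqrt\epsilon\ge f_0(y)^N-f(y)^n\ge\frac cn\,f_0(y)^N\ge\frac cn\,e^{-Cm}.
$$

Thus $\epsilon\ge cn^{-2}e^{-Cm}$.

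**The case $\Delta_4>0$.** We use the modes of asymmetry [14]. Let $X^{(\omega)}$ be the part of an operator $X$ that raises the energy by $\omega$. The map $X\mapsto X^{(\omega)}$ does not increase the trace norm and commutes with TI operations. Define

$$
\mathcal I_y(X)=\sum_\omega e^{y\omega/2}X^{(\omega)},
$$

where the sum has at most $Cn$ terms. By Lemma 6,

$$
\|\mathcal I_y(\rho^{\otimes n})\|_1=f(iy)^n,\qquad\|\mathcal I_y(\psi^{\otimes N})\|_1=f_0(iy)^N\ge1 .
$$

Put $X=\rho^{\otimes n}-\mathcal E(\psi^{\otimes N})$. The channel $\mathcal E$ commutes with $\mathcal I_y$ and does not increase the trace norm. Hence

$$
\|\mathcal I_y(X)\|_1\ge f(iy)^n-f_0(iy)^N\ge c/n,\qquad \|\mathcal I_{2y}(X)\|_1\le Ce^{Cm}.
$$

Each mode therefore obeys both $\|X^{(\omega)}\|_1\le2\epsilon$ and $e^{y\omega}\|X^{(\omega)}\|_1\le Ce^{Cm}$. Taking the geometric mean of these bounds and summing over $\omega$ gives

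$$
c/n\le\|\mathcal I_y(X)\|_1\le Cn\sqrt\epsilon\,e^{Cm}.
$$

Thus $\epsilon\ge cn^{-4}e^{-Cm}$. ∎

## D. The overhead $n^{2/3}$ (Proof of Theorem 3)

### 1. Achievability

Let $\ell=k'\log n$, with $k'$ so large that the bound of Lemma 4 is at most $n^{-k}$ for large $n$. Fix an integer $J\ge7k'$. Choose $N$ with $Mn^{2/3}\le m<Mn^{2/3}+1$, where $M$ is a large constant. By Eq. (A2), on the complex disc $|x|\le1$,

$$
r(x/\sqrt m)=e^{-\kappa_2^0x^2/4}+O(M^{-3/2})+O(1/m). \tag{D1}
$$

The Gauss quadrature rule with $J+1$ nodes has strictly positive weights and reproduces the moments of orders $0,\dots,J$ of the centered Gaussian with variance $\kappa_2^0/2$. Its Vandermonde matrix is invertible. Hence every sufficiently close real moment vector is also reproduced by positive weights on these nodes.

The Taylor coefficients of $r(x/\sqrt m)$ define real moments, because $r(-t)=\overline{r(t)}$, and the zeroth moment is one. By Eq. (D1), for large $M$ there is thus a random variable $X$ on these nodes with

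$$
\mathbb E\,e^{-ixX}-r(x/\sqrt m)=O(|x|^{J+1})\qquad(|x|\le1).
$$

Let $\Psi$ be the product of $\Phi^{\otimes n}$ with an auxiliary pure state whose energy is distributed as $\sqrt m\,X$. For $|t|\le\sqrt{\ell/n}$ and large $n$ we have $\sqrt m\,|t|\le n^{-1/7}$. Consequently,

$$
|\chi_\Psi(t)-\chi(t)^nr(t)|=O(n^{-(J+1)/7})\le e^{-\ell}.
$$

Lemma 4 proves part (i).

### 2. The converse

We show that a protocol that is too accurate would produce three unit vectors with a negative Gram determinant.

Let $\eta>0$ be small. By monotonicity in $N$, it suffices to consider $\eta n^{2/3}\le m<\eta n^{2/3}+1$. Suppose a TI operation has error $\epsilon\le\eta n^{-4/3}$. In the following, constants do not depend on $\eta$, and $n$ is large depending on $\eta$.

For $j=0,1,2$ let $t_j=j/\sqrt n$ and $\Phi_j=e^{-it_jK}\Phi$. Let $\Xi_j$ be the image of $(e^{-it_j(H_0-\kappa_1^0)}\psi)^{\otimes N}$ under a Stinespring isometry of the operation, with a sufficiently large environment. By covariance and Uhlmann's theorem, there are isometries $V_j$ from $A^{\otimes n}$ to this environment such that

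$$
\big\|\Xi_j-V_j\Phi_j^{\otimes n}\big\|\le\sqrt{2\epsilon}. \tag{D2}
$$

The cumulant expansion gives

$$
\frac{\langle\Xi_k|\Xi_j\rangle}{\chi(t_j-t_k)^n}=\Gamma_{jk}+O(1/n),\qquad\Gamma_{jk}=e^{-a(j-k)^2+ib(j-k)^3}, \tag{D3}
$$

where in this subsection

$$
a=\frac{m\kappa_2^0}{2n}=\Theta(\eta n^{-1/3}),\qquad b=-\frac{\Delta_3+o(1)}{6\sqrt n}.
$$

Now we use $F_A=0$. By Eq. (B1), $\mathrm{Tr}_S(|\Phi\rangle\langle\Phi|K)=0$, so $\mathrm{Tr}_S|\Phi_j\rangle\langle\Phi_k|$ has no terms linear in $t_j,t_k$. The reduced state $\rho_A$ of $\Phi$ is invertible. We can therefore write

$$
\mathrm{Tr}_S|\Phi_j\rangle\langle\Phi_k|=\chi(t_j-t_k)\,\rho_AZ_{jk},\qquad Z_{jk}=I+O(1/n),\qquad\mathrm{Tr}\,\rho_AZ_{jk}=1 .
$$

Put $\Omega=\rho_A^{\otimes n}$. In the Hilbert–Schmidt norm,

$$
\big\|\sqrt\Omega\,(Z_{jk}^{\otimes n}-I)\big\|_2^2=\big(\mathrm{Tr}\,\rho_AZ_{jk}Z_{jk}^\dagger\big)^n-1=\big(1+O(n^{-2})\big)^n-1=O(1/n).
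$$

The operators $v_j=V_j\sqrt\Omega$ are unit vectors in this norm. Using $V_k^\dagger V_k=I$ and $\mathrm{Tr}\,\Omega Z_{jk}^{\otimes n}=1$, we find

$$
\mathrm{Tr}\big(V_k^\dagger V_j\,\Omega Z_{jk}^{\otimes n}\big)-\langle v_k,v_j\rangle=\mathrm{Tr}\big[V_k^\dagger(v_j-v_k)\sqrt\Omega\,(Z_{jk}^{\otimes n}-I)\big].
$$

Since $|\chi(t_j-t_k)|^n\ge c$, Eqs. (D2) and (D3) show that the first trace equals $\Gamma_{jk}+O(\sqrt\epsilon+1/n)$. The Cauchy–Schwarz inequality then gives

$$
|\langle v_k,v_j\rangle-\Gamma_{jk}|\le C\Big(\sqrt\epsilon+\frac1n+\frac{\|v_j-v_k\|_2}{\sqrt n}\Big). \tag{D4}
$$

Taking real parts and using $\|v_j-v_k\|_2^2=2-2\,\mathrm{Re}\langle v_k,v_j\rangle$, we obtain $\|v_j-v_k\|_2^2\le Ca$. Substituting this back into Eq. (D4),

$$
|\langle v_k,v_j\rangle-\Gamma_{jk}|\le C\sqrt\eta\,n^{-2/3}. \tag{D5}
$$

Finally,

$$
\det\Gamma=1-2e^{-2a}-e^{-8a}+2e^{-6a}\cos6b=-\frac{\Delta_3^2+o(1)}{n}+O\Big(\frac{\eta^3}n\Big),
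$$

because the terms of orders $1$, $a$ and $a^2$ cancel at $b=0$. All entries of $\Gamma$ are $1+O(a)$, so its $2\times2$ minors are $O(a)$. By Eq. (D5), the Gram determinant of $v_0,v_1,v_2$ therefore differs from $\det\Gamma$ by

$$
O\big(a\sqrt\eta\,n^{-2/3}+\eta n^{-4/3}\big)=O(\eta^{3/2}/n).
$$

Since $\Delta_3\ne0$, this Gram determinant is negative for small $\eta$ and large $n$, which is impossible. Hence $\epsilon(n,N)>\eta n^{-4/3}$ whenever $m\le\eta n^{2/3}$. Together with part (i), this proves part (ii). ∎
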